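# A short proof for the optimal investment of a DC pension plan under a joint VaR-ES constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Dong, Tang and Hua on the optimal terminal wealth of a defined contribution (DC) pension plan under a joint Value-at-Risk (VaR) and expected shortfall (ES) constraint. The setting is theirs: a complete market with a lognormal pricing kernel, a strictly concave utility with Inada and elasticity conditions, and a shortfall measured by its present value. Whenever the problem is feasible, an optimal wealth is the maximum of a Merton-type payoff and a random floor that does not depend on the initial capital. The proof consists of two monotone scalar equations and one pointwise inequality, and needs no concavification. It also shows that the published statement needs a correction: the ES constraint can be slack even though the unconstrained optimum violates both constraints. We determine exactly when its multiplier is positive, and we find the exact minimal capital.

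**Keywords:** DC pension plan; VaR-ES constraint; martingale approach; portfolio insurance; Neyman–Pearson argument

**Mathematics Subject Classification:** 91B16, 91G10

## 1. Introduction

The members of a defined contribution (DC) pension plan carry the investment risk of their own retirement savings. A fund manager who maximizes expected utility is therefore often required to limit the risk of a poor outcome as well. Boulier et al. [1] studied a DC plan with a minimum guarantee. Guan and Liang [2] and Dong and Zheng [3] imposed a Value-at-Risk (VaR) constraint, which bounds the probability of missing a target.

Basak and Shapiro [4] showed that a VaR constraint can deepen the worst losses. They proposed to bound the present value of the loss instead, which we call an expected shortfall (ES) constraint. Gu et al. [5] compared this bound with its analogue under the physical measure, and Chen et al. [6] treated each of the two constraints for a non-concave objective. As for combined constraints, Chen et al. [7] joined VaR to portfolio insurance, and Mi et al. [8] joined tail VaR to portfolio insurance by a quantile method.

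Dong, Tang and Hua [9] imposed the VaR and ES constraints together. Their main result, [9, Proposition 3.6], describes the optimal terminal wealth in three cases, and theirs is the only proof of it that we know. That proof computes three concave envelopes of a modified utility. In each case it then expresses two Lagrange multipliers as functions of a third, and finally solves the budget equation along the resulting curve.

We replace these steps by two observations.

- The two risk constraints determine a random floor $K$ before the budget is considered. The candidates $\max\{I(yH),K\}$, where $I$ is the inverse marginal utility and $H$ is the pricing kernel, then form a single family that is monotone in $y$.
- The loss from forcing wealth above the VaR level is a maximum of nondecreasing affine functions of $H$. Hence it is best to meet that level in the states where $H$ is smallest.

The three cases play no part in the argument. They appear only when the maximum is written out.

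The assertion in [9] that the ES constraint holds with equality is false for some parameters allowed there (Example 4.2). We therefore solve the problem without assuming that either constraint binds. This gives the published conclusion wherever it is true, and the correct answer elsewhere (Remark 3.6).

Several ingredients come from earlier work. The reduction to a static problem is the martingale method of [10, 11]. Pointwise verification, with the VaR multiplier fixed by indifference at the critical state, is due to Basak and Shapiro [4], who also described their solutions as option payoffs. A shortfall equation free of the initial capital appears, for a single constraint, in [6]. The maximum of an unconstrained payoff and a floor is the classical form of portfolio insurance [12]. Our comparison of two events is the Neyman–Pearson argument, used for quantile hedging by Föllmer and Leukert [13]; see also Boyle and Tian [14] on probability constraints in utility maximization. Our contribution is the floor for the joint problem and its verification in a single step.

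Section two sets up the model. Section three proves the main theorem and derives the optimal strategy. Section four gives two examples, and section five concludes. A moment estimate is proved in the appendix.

## 2. The DC pension investment problem

We use the model of [9]. Let $W=(W_I,W_S)$ be a two-dimensional standard Brownian motion on $[0,T]$, with augmented natural filtration $(\mathcal F_t)$. Cash earns the constant rate $r$. An inflation-linked bond and a stock have constant volatility vectors $(\sigma_I,0)$ and $(\sigma_{SI},\sigma_S)$, with $\sigma_I\sigma_S\neq0$. The market price of risk is a constant vector $\theta=(\lambda_I,\lambda_S)\ne0$, so the pricing kernel is

$$H(t)=\exp\big(-(r+\tfrac12|\theta|^2)t-\theta\cdot W(t)\big).$$

We write $H=H(T)$. This variable is lognormal, so it has no atoms and takes arbitrarily small and arbitrarily large values. By Girsanov's theorem, $W^{\mathbb Q}(t)=W(t)+\theta t$ is a Brownian motion under $d\mathbb Q=e^{rT}H\,d\mathbb P$.

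Members contribute a fraction $c$ of a salary $Y$, where $dY=Y(\mu\,dt+\sigma_Y\cdot dW)$ and $\sigma_Y=(\sigma_{YI},\sigma_{YS})$. Let $\pi=(\pi_1,\pi_2)$ be the amounts held in the bond and the stock, and put $\Sigma\pi=(\sigma_I\pi_1+\sigma_{SI}\pi_2,\ \sigma_S\pi_2)$. The wealth of the fund satisfies

$$dX^\pi=(rX^\pi+cY)\,dt+\Sigma\pi\cdot dW^{\mathbb Q},\qquad X^\pi(0)=x_0\ge 0. \tag{2.1}$$

**Definition 2.1.** A strategy $\pi$ is admissible if it is progressively measurable and $E\int_0^T|\pi(t)|^2dt<\infty$.

The utility $U$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. It satisfies

$$U(0)=0,\quad U(\infty)=\infty,\quad U'(0+)=\infty,\quad U'(\infty)=0,\quad \limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1. \tag{2.2}$$

Let $I=(U')^{-1}$, extended by $I(0)=\infty$ and $I(\infty)=0$. We write $\vee$ for maximum and $\wedge$ for minimum.

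Fix $0<L_1<L_2$, $0\le\varepsilon_1<\infty$ and $0<\varepsilon_2<1$. Let $\mathcal C$ be the set of $\mathcal F_T$-measurable $X\ge0$ with $E[HX]<\infty$ that satisfy the ES and VaR constraints

$$E[H(L_1-X)^+]\le\varepsilon_1,\qquad \mathbb P(X\ge L_2)\ge1-\varepsilon_2 .$$

The manager's problem is

$$\max_{\pi\ \text{admissible}}E[U(X^\pi(T))]\quad\text{s.t.}\quad X^\pi(T)\in\mathcal C. \tag{2.3}$$

The value of the future contributions is $F(t)=cY(t)\int_0^{T-t}e^{(\mu-r-\sigma_Y\cdot\theta)u}\,du$. We have $F(T)=0$, and Itô's formula gives

$$d\big(e^{-rt}(X^\pi+F)\big)=e^{-rt}v\cdot dW^{\mathbb Q},\qquad v=\Sigma\pi+F\sigma_Y. \tag{2.4}$$

For admissible $\pi$, the Cauchy–Schwarz inequality gives $E^{\mathbb Q}[(\int_0^T|v|^2dt)^{1/2}]<\infty$. By the Burkholder–Davis–Gundy (BDG) inequality [15], the process in (2.4) is then a $\mathbb Q$-martingale. Hence $E[HX^\pi(T)]=\tilde x_0$, where $\tilde x_0=x_0+F(0)$. It therefore suffices to solve

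$$\max_{X\in\mathcal C}E[U(X)]\quad\text{s.t.}\quad E[HX]\le\tilde x_0, \tag{2.5}$$

and to replicate the solution by an admissible strategy.

By Lemma A.1, $I(yH)$ has moments of all positive orders for each $y>0$, and $E[U(X)]<\infty$ for $X\in\mathcal C$. We use these facts without further comment.

## 3. Optimal wealth and trading under the joint constraint

We first construct the floor. Define $H^*$ by $\mathbb P(H\ge H^*)=\varepsilon_2$, and put

$$A=\{H<H^*\},\qquad s(z)=E\big[H(L_1-I(zH))^+1_{A^c}\big],\quad z\in[0,\infty].$$

The function $s$ is continuous by dominated convergence, and strictly increasing because $H$ is unbounded. It runs from $s(0)=0$ to $s(\infty)=L_1E[H1_{A^c}]$. So there is a unique $a\in[0,\infty]$ with

$$s(a)=\varepsilon_1\wedge s(\infty), \tag{3.1}$$

and $s(a)=\varepsilon_1$ whenever $a<\infty$. The floor and the candidates are

$$K=L_21_A+\big(L_1\wedge I(aH)\big)1_{A^c},\qquad X_y=I(yH)\vee K,\quad y\in(0,\infty]. \tag{3.2}$$

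By (3.1), the price of the floor is

$$\underline x=E[HK]=L_2E[H1_A]+\big(L_1E[H1_{A^c}]-\varepsilon_1\big)^+. \tag{3.3}$$

**Lemma 3.1.** *The function $b(y)=E[HX_y]$ is a decreasing bijection from $(0,\infty]$ onto $[\underline x,\infty)$. Every $X_y$ belongs to $\mathcal C$, and*

$$E[H(L_1-X_y)^+]=s(y\wedge a). \tag{3.4}$$

*Proof.* The function $b$ is continuous by dominated convergence. It is strictly decreasing because, for finite $y$, we have $I(yH)>L_2\ge K$ with positive probability. Also $b(\infty)=\underline x$, and $b(0+)=\infty$ by monotone convergence.

On $A$ we have $X_y\ge L_2$, which gives the VaR constraint. On $A^c$ we have $L_1\wedge X_y=L_1\wedge I((y\wedge a)H)$. These two facts give (3.4), and $s(y\wedge a)\le s(a)\le\varepsilon_1$. □

The next lemma is the main step.

**Lemma 3.2.** *For $0<y<\infty$ and $X\in\mathcal C$,*

$$E[U(X)-yHX]\le E[U(X_y)-yHX_y], \tag{3.5}$$

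*with equality only if $X=X_y$ a.s.*

*Proof.* For $h>0$ and $x\ge0$, put

$$\lambda=(y-a)^+,\qquad p(x)=yx+\lambda(L_1-x)^+,\qquad \phi_h(x)=U(x)-hp(x).$$

The function $p$ is nondecreasing, with slope $y\wedge a$ below $L_1$ and slope $y$ above $L_1$. So $\phi_h'(x)$ has the sign of $I((y\wedge a)h)-x$ for $x<L_1$, and the sign of $I(yh)-x$ for $x>L_1$. Thus $\phi_h$ increases strictly up to the point

$$f(h)=I(yh)\vee\big(L_1\wedge I(ah)\big)$$

and decreases strictly after it. Its maximizer on $[L_2,\infty)$ is therefore $f(h)\vee L_2$. The loss from requiring $x\ge L_2$ is

$$D(h):=\phi_h(f(h))-\phi_h(f(h)\vee L_2)=\max_{0\le x\le L_2}\big\{U(x)-U(L_2)+h\,(p(L_2)-p(x))\big\}. \tag{3.6}$$

Indeed, the maximum is attained at $f(h)$ if $f(h)\le L_2$, and otherwise both expressions vanish. The right side of (3.6) shows that $D$ is nonnegative and nondecreasing.

Let $B=\{X\ge L_2\}$. Since $X_y$ equals $f(H)\vee L_2$ on $A$ and $f(H)$ on $A^c$,

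$$\phi_H(X_y)=\phi_H(f(H))-D(H)1_A,\qquad \phi_H(X)\le\phi_H(f(H))-D(H)1_B .$$

We have $H\ge H^*$ on $B\setminus A$ and $H<H^*$ on $A\setminus B$. Subtracting therefore gives

$$\phi_H(X_y)-\phi_H(X)\ \ge\ D(H)(1_B-1_A)\ \ge\ D(H^*)(1_B-1_A). \tag{3.7}$$

The right side has nonnegative mean, because $\mathbb P(B)\ge1-\varepsilon_2=\mathbb P(A)$. If $\lambda>0$, then $a<y$ and the shortfall (3.4) equals $\varepsilon_1$. Taking expectations in (3.7), we obtain

$$E[U(X_y)-yHX_y]-E[U(X)-yHX]\ \ge\ \lambda\big(\varepsilon_1-E[H(L_1-X)^+]\big)\ \ge\ 0 .$$

This proves (3.5).

If equality holds in (3.5), both inequalities in (3.7) are a.s. equalities. The first forces $X=f(H)\vee L_2$ on $B$ and $X=f(H)$ on $B^c$. So $X$ can differ from $X_y$ only where $1_A\ne1_B$ and $D(H)>0$. There the second forces $D(H)=D(H^*)$. But $p(x)<p(L_2)$ for $x<L_2$, so by (3.6) $D$ is strictly increasing where it is positive. Hence $X=X_y$ a.s. outside the null event $\{H=H^*\}$. □

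**Theorem 3.3.** *In the setting of section two, problem (2.5) is feasible if and only if $\tilde x_0\ge\underline x$. In that case, let $y^*\in(0,\infty]$ be the unique solution of $b(y^*)=\tilde x_0$. Then*

$$X^*=I(y^*H)\vee K=\max\big\{I(y^*H),\ L_1\wedge I(aH),\ L_21_{\{H<H^*\}}\big\} \tag{3.8}$$

*is optimal. If $\tilde x_0>\underline x$, then $y^*<\infty$ and the optimum is a.s. unique.*

*Proof.* For $\tilde x_0\ge\underline x$, Lemma 3.1 gives $y^*$ and shows that $X^*$ is feasible. By Lemma 3.2, every feasible $X$ satisfies

$$0\le E[U(X)]\le E[U(X_y)]-y\,(b(y)-\tilde x_0),\qquad 0<y<\infty .$$

If $\tilde x_0>\underline x$, take $y=y^*$. This gives optimality, and the equality case of Lemma 3.2 gives uniqueness.

If $\tilde x_0\le\underline x$, let $y\to\infty$. We have $b(y)\ge\underline x$, and $E[U(X_y)]\to E[U(K)]$ by dominated convergence. For $\tilde x_0=\underline x$ this gives $E[U(X)]\le E[U(K)]=E[U(X^*)]$. For $\tilde x_0<\underline x$ the right side tends to $-\infty$, so no feasible $X$ exists. □

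The static problem is now solved. To put the solution in the form used in [9], we need two benchmarks.

- The unconstrained benchmark is $X^M=I(y^MH)$, where $E[HX^M]=\tilde x_0$. For $\tilde x_0>0$, the number $y^M$ exists by the argument of Lemma 3.1.
- The VaR benchmark is $X^{VaR}=I(y^{VaR}H)\vee L_21_A$, where $E[HX^{VaR}]=\tilde x_0\ge L_2E[H1_A]$. It is the solution given by Theorem 3.3 when $\varepsilon_1\ge L_1E[H]$, so that the ES constraint is void. Its shortfall $E[H(L_1-X^{VaR})^+]$ equals $s(y^{VaR})$.

**Assumption 3.4** ([9, Assumption 3.2]). $E[H(L_1-X^M)^+]>\varepsilon_1$ *and* $\mathbb P(X^M\ge L_2)<1-\varepsilon_2$.

**Proposition 3.5.** *Let $\tilde x_0>\underline x$ and let Assumption 3.4 hold. Put $\lambda_1^*=(y^*-a)^+$ and*

$$u_1=\frac{U'(L_2)}{y^*},\qquad u_2=\frac{U'(L_1)}{y^*},\qquad u_3=\frac{U'(L_1)}{y^*-\lambda_1^*},$$

*where $u_3=\infty$ if $\varepsilon_1=0$.*

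*(i) We have $u_1<H^*$, $\mathbb P(X^*\ge L_2)=1-\varepsilon_2$, and*

$$X^*=\begin{cases} I(y^*H), & H<u_1,\\ L_2, & u_1\le H<H^*,\\ I(y^*H), & H^*\le H<u_2,\\ L_1, & H^*\vee u_2\le H<u_3,\\ I((y^*-\lambda_1^*)H), & H\ge H^*\vee u_3. \end{cases} \tag{3.9}$$

*In Case I ($H^*<u_2$) this is formula (3.12) of [9]. In Case II ($u_2\le H^*<u_3$) the third row is empty, which gives their (3.13). In Case III ($H^*\ge u_3$) the third and fourth rows are empty, which gives their (3.14).*

*(ii) We have $\lambda_1^*>0$ if and only if*

$$E[H(L_1-X^{VaR})^+]>\varepsilon_1. \tag{3.10}$$

*If (3.10) fails, then $X^*=X^{VaR}$. If it holds, then*

$$E[HX^*]=\tilde x_0,\qquad E[H(L_1-X^*)^+]=\varepsilon_1. \tag{3.11}$$

*(iii) Condition (3.10) always holds in Cases I and II.*

*Proof.* (i) Since $b(y^M)\ge E[HX^M]=b(y^*)$, we have $y^*\ge y^M$. The second part of Assumption 3.4 says that $U'(L_2)/y^M<H^*$, so $u_1<H^*$. As $y^*-\lambda_1^*=y^*\wedge a$, formula (3.9) is the maximum (3.8) written out on $A$ and on $A^c$. It shows that $\{X^*\ge L_2\}=A$.

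(ii) For $y\le a$ we have $X_y=I(yH)\vee L_21_A$, so the equations for $y^*$ and $y^{VaR}$ coincide on that range. Hence $y^*\le a$ if and only if $y^{VaR}\le a$, and then $X^*=X^{VaR}$. By (3.1), $y^{VaR}\le a$ is equivalent to $s(y^{VaR})\le\varepsilon_1$, which is the negation of (3.10). If $y^*>a$, then (3.4) gives (3.11).

(iii) In Case II, $u_2<u_3$ forces $\lambda_1^*>0$. In Case I, $I(y^*H)>L_1$ on $A$, so

$$s(y^*)=E[H(L_1-I(y^*H))^+]\ge E[H(L_1-X^M)^+]>\varepsilon_1 .$$

Hence $y^*>a$. □

**Remark 3.6.** Proposition 3.6 of [9] asserts (3.9) and (3.11) under Assumption 3.4 and the condition

$$\tilde x_0\ge\tilde x_0^{\min}:=L_1e^{-rT}-\varepsilon_1+(L_2-L_1)E[H1_A].$$

This threshold is (3.3) without the positive part. The proof in [9] relies on (3.10), which is presented in [9, (3.7)] as a consequence of Assumption 3.4.

Whenever (3.10) holds, we have $s(\infty)>\varepsilon_1$ and so $\tilde x_0^{\min}=\underline x$. Theorem 3.3 and Proposition 3.5 then give the whole published assertion. At the endpoint $\tilde x_0=\tilde x_0^{\min}$, it must be read with $y^*=\infty$ and with $a$ in place of $y^*-\lambda_1^*$.

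However, (3.10) does not follow from Assumption 3.4, and without it (3.11) can be false (Example 4.2). For such parameters Theorem 3.3 still gives an optimum, or shows that the problem is infeasible.

The remaining multiplier of [9] is explicit here: it is $\lambda_2^*=D(H^*)$, computed with $y=y^*$. In the setting of Proposition 3.5 it is positive, since $f(H^*)<L_2$. Inequality (3.7) says that $X^*$ maximizes $\phi_H(x)+\lambda_2^*1_{\{x\ge L_2\}}$ state by state. Taking expectations in (3.7) does the work of the sufficiency result [9, Theorem 3.5].

It remains to replicate $X^*$. Write (3.8) as $X^*=g(H)$, and let $\varphi$ be the standard normal density. For $t<T$, put $M(t)=-(r+\frac12|\theta|^2)(T-t)$ and $V(t)=|\theta|\sqrt{T-t}$, and define

$$\begin{aligned}
\Psi(t,h)&=e^{-r(T-t)}\int_{\mathbb R}g\big(he^{M(t)+V^2(t)+V(t)z}\big)\varphi(z)\,dz,\\
\Delta(t,h)&=-\frac{e^{-r(T-t)}}{V(t)}\int_{\mathbb R}g\big(he^{M(t)+V^2(t)+V(t)z}\big)\,z\,\varphi(z)\,dz .
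\end{aligned}$$

**Proposition 3.7.** *Let $\tilde x_0\ge\underline x$. The strategy*

$$\pi_2^*(t)=\frac{\lambda_S\Delta(t,H(t))-\sigma_{YS}F(t)}{\sigma_S},\qquad \pi_1^*(t)=\frac{\lambda_I\Delta(t,H(t))-\sigma_{YI}F(t)-\sigma_{SI}\pi_2^*(t)}{\sigma_I} \tag{3.12}$$

*is admissible and solves problem (2.3). Its wealth is $\Psi(t,H(t))-F(t)$ for $t<T$, and $X^*$ at time $T$.*

*Proof.* Under $\mathbb Q$, the variable $\log(H/H(t))$ is independent of $\mathcal F_t$ and normal, with mean $M(t)+V^2(t)$ and variance $V^2(t)$. Hence

$$N(t):=E^{\mathbb Q}[e^{-rT}X^*\mid\mathcal F_t]=e^{-rt}\Psi(t,H(t)),\qquad N(0)=\tilde x_0,$$

and $N(t)\to e^{-rT}X^*$ as $t\uparrow T$ by martingale convergence.

By Lemma A.1, $0\le g(h)\le C(1+h^{-q})$ for some constants $C,q$. The substitution $w=\log h+M+V^2+Vz$ moves $(t,h)$ into the Gaussian density, so we may differentiate under the integral. Thus $\Psi$ is smooth for $t<T$, and $-h\,\partial_h\Psi=\Delta$. Since $N$ is a martingale, Itô's formula gives

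$$dN=e^{-rt}\Delta(t,H(t))\,\theta\cdot dW^{\mathbb Q}.$$

As $X^*\in L^4(\mathbb Q)$, the Doob and BDG inequalities give $\int_0^T\Delta(t,H(t))^2dt\in L^2(\mathbb Q)$. Since $d\mathbb P/d\mathbb Q\in L^2(\mathbb Q)$, this integral has finite $\mathbb P$-mean. So $\pi^*$ is admissible.

Finally, (3.12) says that $\Sigma\pi^*+F\sigma_Y=\Delta\theta$. By (2.4), $e^{-rt}(X^{\pi^*}+F)=N$. Therefore $X^{\pi^*}(T)=X^*$, and Theorem 3.3 gives optimality. □

Splitting the integral $\Psi$ along the rows of (3.9) gives the case-by-case expressions of [9, Proposition 3.7], where $\Delta$ is written $H(t)F_i$. One term differs: in Case I the splitting gives $h_1(u_1)+h_1(u_2)$, in the notation of [9], where $2h_1(u_1)$ is printed, and $F_1$ changes accordingly. Formula (3.12) does not require $I$ to be differentiable.

## 4. Examples

**Example 4.1 (power utility).** Let $U(x)=x^\gamma$ with $0<\gamma<1$, as in the numerical study of [9]. Then $I(z)=(\gamma/z)^q$ with $q=1/(1-\gamma)$. Write $M=M(0)$ and $V=V(0)$, let $\Phi$ be the standard normal distribution function, and put

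$$G_k(u)=E[H^k1_{\{H\ge u\}}]=e^{kM+k^2V^2/2}\,\Phi\Big(\frac{M+kV^2-\log u}{V}\Big).$$

Then $H^*=\exp(M+V\Phi^{-1}(1-\varepsilon_2))$, and for $0<z<\infty$,

$$s(z)=L_1G_1(w)-(\gamma/z)^qG_{1-q}(w),\qquad w=H^*\vee\frac{\gamma L_1^{\gamma-1}}{z}.$$

Equation (3.1) is solved once, for all values of the initial capital. Each value of $\tilde x_0\ge\underline x$ then requires only the monotone equation $b(y)=\tilde x_0$.

**Example 4.2 (a slack ES constraint).** Take any market, utility and levels as in section two, and fix $\tilde x_0>L_2e^{-rT}$. The payoff $X^M$ takes arbitrarily small values. So we can choose

$$0<\varepsilon_1<E[H(L_1-X^M)^+],$$

and then choose $0<\varepsilon_2<\mathbb P(X^M<L_2)$ so small that $L_1E[H1_{A^c}]<\varepsilon_1$.

Assumption 3.4 now holds, and $\tilde x_0>L_2e^{-rT}\ge\underline x\ge\tilde x_0^{\min}$. Thus all hypotheses of [9, Proposition 3.6] are met. Yet any payoff $X$ of the form (3.9) is nonnegative and at least $L_2$ on $A$, so

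$$E[H(L_1-X)^+]\le L_1E[H1_{A^c}]<\varepsilon_1 .$$

No choice of multipliers satisfies (3.11). Here $a=\infty$, and the optimum is $X^{VaR}$.

The reason is that the VaR constraint acts in two directions. It deepens the losses on $A^c$, but it also removes all losses on $A$, and for small $\varepsilon_2$ the second effect is the larger.

## 5. Conclusions

In the model of [9], the joint VaR-ES constraint leads to portfolio insurance with the random floor (3.2). The price of this floor is the least capital for which the problem is feasible, and any further capital buys a Merton-type payoff above it. Optimality follows from the monotonicity of the single function (3.6). The argument yields the three cases of [9] at once, and it also covers the parameters for which a constraint is slack.

## A. Appendix

**Lemma A.1.** *Under (2.2), there are $C,q>0$ such that $I(z)\le C(1+z^{-q})$ for all $z>0$. Consequently, $I(yH)$ has moments of all positive orders under $\mathbb P$ and $\mathbb Q$ for each $y>0$. Moreover, $E[U(X)]<\infty$ whenever $X\ge0$ and $E[HX]<\infty$.*

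*Proof.* Choose $\gamma\in(0,1)$ and $x_1>0$ with $xU'(x)\le\gamma U(x)$ for $x\ge x_1$. Then $x^{-\gamma}U(x)$ is nonincreasing on $[x_1,\infty)$, so $U'(x)\le C_1x^{\gamma-1}$ there for some constant $C_1$. Taking $x=I(z)$ gives

$$I(z)\le x_1\vee(C_1/z)^{1/(1-\gamma)}.$$

The moment claim follows because $H$ is lognormal under both measures. By concavity,

$$0\le U(X)\le U(I(H))+HX\le U(1)(1+I(H))+HX,$$

and the right side is integrable. □
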